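# Sharp Hölder Error Bounds for Vector Quasi-Equilibrium Problems with Semicoercive Data and Constant Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak vector quasi-equilibrium problems with constant cones and concave data are studied in reflexive Banach spaces. Each constraint is either fixed, or moves with the current point and vanishes on the diagonal. Strong monotonicity is replaced by uniform monotonicity of each criterion modulo its own finite-dimensional subspace, along which the criterion is affine. The constraints satisfy similar conditions. We prove that a Lagrangian gap function gives a Hölder error bound on bounded sets, without uniqueness of the solution and without a constraint qualification. For quadratic moduli, the exponent is at least $1/((a+1)2^b)$, where $a$ counts the nonlinear criteria and moving constraints, and $b$ counts the nonlinear fixed constraints. This value cannot be improved.

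**Keywords:** Quasi-equilibrium problems, Gap functions, Error bounds, Semicoercivity, Lagrange multipliers

**AMS subject classification:** 90C29, 90C31, 90C46

## 1 Introduction

A gap function for a vector quasi-equilibrium problem (for short, VQEP) is a nonnegative function that vanishes exactly at the solutions. An error bound converts its value into an estimate of the distance from the solution set. Refining [2], Li and Mastroeni [1, Theorem 4.1] obtained a Lagrangian gap function and a square-root error bound by image space analysis. Their bound requires a Slater condition, strong monotonicity and uniqueness of the solution, and its residual is built from the multipliers of that solution. They asked for error bounds under weaker monotonicity assumptions and for cones with empty quasi-interior [1, Section 5].

Square-root bounds are also known for strongly monotone vector variational inequalities [3] and for strongly convex multiobjective programs [4, 5]. Linear bounds hold for linear programs [6, 7], and Han [8] characterizes global bounds by directional derivatives. For polynomial data, the exponents in [9, 10] decrease at least exponentially with the dimension. In scalar optimization, the classical substitute for strong convexity is the composite form $h(Ax)+\langle c,x\rangle$ of Luo and Tseng [11]. For convex quadratic inequalities, Wang and Pang [12] found exponents of the form $2^{-d}$; see [13] for recent results on convex systems.

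These scalar results do not carry over to vector problems by scalarization. Consider the criteria $x_1^2$ and $(x_1-1)^2+x_2^2$ on $\mathbb R^2$. Every weighted sum grows quadratically away from its minimizers. However, for small $t>0$ the point $(t,t)$ is at distance $t$ from the weakly efficient set, while its gap for the weights $(1-t,t)$ is $t^3$.

The aim of this paper is to determine the exponent for data that are semicoercive, that is, uniformly monotone only modulo subspaces. We remove uniqueness, the Slater condition and strong monotonicity from the error bound of [1], and we use a gap function that does not depend on any solution. One constraint cone may have empty quasi-interior. Criteria and moving constraints contribute additively to the order of the bound, while fixed constraints contribute multiplicatively. For convex quadratic programs with $m$ criteria and $b$ nonlinear constraints, the worst-case exponent is exactly $1/((m+1)2^b)$, over all dimensions.

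Our theorem does not formally contain that of [1]. We work on bounded subsets of a reflexive space, with concave data that satisfy a Lipschitz-type condition and are affine along the degenerate directions. We also require constant cones and moving constraints that vanish on the diagonal. Example 4.1 shows that, if either of these last two requirements is dropped, the gap function may admit no Hölder bound even under the hypotheses of [1].

Section 2 states the problem and the assumptions. Section 3 shows that an approximate Lagrangian condition forces a solution to lie nearby. Section 4 contains the error bound and its sharpness.

## 2 Preliminary Results

Let $U$ be a reflexive Banach space and let $X\subseteq U$ be nonempty, closed and convex. We write $\mathbb B(x,r)$ for a closed ball and $d(x,E)$ for the distance from $x$ to $E$. For a closed convex cone $H$, the positive polar is $H^*$, and $u\ge_H v$ means $u-v\in H$. A map $\Phi$ is $H$-concave if
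$$\Phi(tx+(1-t)y)\ge_H t\Phi(x)+(1-t)\Phi(y),\qquad 0\le t\le1.$$

Given $f:X\times X\to Y$, $g:X\times X\to Z$ and closed convex cones $C\subset Y$, $D\subseteq Z$, put
$$K(x):=\{y\in X:g(x,y)\in D\},\qquad X_0:=\{x\in X:x\in K(x)\}.$$
The *weak VQEP* is to find $x\in X_0$ such that
$$f(x,y)\notin\operatorname{int}C,\qquad\forall y\in K(x).$$
Its solution set is denoted by $S$.

Let $1\le m\le s\le p$. We split $(f,g)$ into blocks $F_i:X\times X\to V_i$, $0\le i\le p$, where $V_i$ is a Banach space ordered by a closed convex cone $H_i$:

- the *criteria* $f=(F_1,\dots,F_m)$, where $C=H_1\times\dots\times H_m$ is pointed and $V_1,\dots,V_m$ are nontrivial;
- the *moving constraints* $F_0,F_{m+1},\dots,F_s$;
- the *fixed constraints* $F_i(x,y)=G_i(y)$, $i>s$, where $V_i=\mathbb R$ and $H_i=\mathbb R_+$.

The last two groups form $g$, and $D$ is the product of their cones. We suppose that $F_i(x,x)=0$ for $0\le i\le s$. Hence
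$$K(x)\subseteq X_0=\{y\in X:G_i(y)\ge0,\ i>s\},$$
and we suppose that $X_0\ne\emptyset$.

For $i\ge1$ we suppose that there is $e_i\in\operatorname{int}H_i$, with $e_i=1$ for $i>s$, and we put $e:=(e_1,\dots,e_m)$. The cone $H_0$ is arbitrary, and $e_0:=0$.

Each block carries a closed subspace $N_i\subseteq U$ and an order $q_i$. We take $q_i\ge2$ if $N_i\ne U$, and $q_i=1$ if $N_i=U$. The spaces $N_1,\dots,N_m$ are finite-dimensional, $N_0:=U$, and $N:=N_1+\dots+N_m$. Our assumptions are the following.

**(A1)** Each $F_i$ is continuous and $F_i(x,\cdot)$ is $H_i$-concave. On each bounded subset of $X$ there is $L$ such that
$$\|F_i(x,y)-F_i(x,x)\|\le L\|x-y\|,\qquad i\ge1.$$

**(A2)** On each bounded subset of $X$ there is $\delta>0$ such that
$$F_i(x,y)+2F_i\big(y,\tfrac{x+y}2\big)\ge_{H_i}\delta\,d(x-y,N_i)^{q_i}e_i,\qquad 0\le i\le s,\tag{1}$$
$$2G_i\big(\tfrac{x+y}2\big)-G_i(x)-G_i(y)\ge\delta\,d(x-y,N_i)^{q_i},\qquad i>s.\tag{2}$$

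**(A3)** $X+N=X$, and there are linear functionals $\ell_i$ on $N_i\cap N$ such that, for $x,y\in X$ and $u,v\in N_i\cap N$,
$$F_i(x+u,y+v)=F_i(x,y)+\ell_i(v-u)e_i\quad(0\le i\le s),$$
$$G_i(y+v)=G_i(y)+\ell_i(v)\quad(i>s).$$

Affine constraints are admitted as fixed constraints with $N_i=U$.

**Remark 2.1** By concavity, $2F_i(y,\frac{x+y}2)\ge_{H_i}F_i(y,x)$ for $i\le s$. So (1) is weaker than the corresponding inequality for $F_i(x,y)+F_i(y,x)$. The strong monotonicity used in [1] gives (1) with $m=1$, $N_1=\{0\}$ and $q_1=2$. In that case (A3) is void, and all monotone moving constraints can be placed in $F_0$.

The weak* compact base of $C^*\times D^*$ assumed in [1] exists only if $C\times D$ has interior points. Indeed, such a base is bounded and is strictly separated from $0$ by some vector, which is then interior to $C\times D$. Thus the quasi relatively weak solutions in [1, Theorem 4.1] are weak solutions.

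**Definition 2.1** A sequence $i_1,\dots,i_k$, possibly empty, *reduces* a subspace $M$ if
$$M\supsetneq M\cap N_{i_1}\supsetneq\dots\supsetneq M\cap N_{i_1}\cap\dots\cap N_{i_k}.$$
Let $\alpha(M)$ be the maximum of $\sum_j(q_{i_j}-1)$ over reducing sequences in $\{1,\dots,s\}$. Let $\beta(M)$ be the maximum of $\prod_jq_{i_j}$ over reducing sequences in $\{s+1,\dots,p\}$. Set
$$\nu:=\max_{1\le i\le m}\big(q_i+\alpha(N_i)\big)\,\beta(N_i).\tag{3}$$

If a sequence reduces $M$, then so do its subsequences, and it reduces every larger subspace. Thus $\beta$ is nondecreasing. Moreover,
$$\beta(M)\ge q_i\,\beta(M\cap N_i)\qquad\text{if }i>s\text{ and }M\not\subseteq N_i.\tag{4}$$

We shall use three standard facts.

**Lemma 2.1** *(i) Two seminorms with the same kernel on a finite-dimensional space are equivalent.*

*(ii) If $I\subseteq\{1,\dots,p\}$ contains an index $i_0\le m$, there is $c$ such that*
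$$d\Big(x,\bigcap_{i\in I}N_i\Big)\le c\max_{i\in I}d(x,N_i),\qquad\forall x\in U.$$

*Proof* For (i), pass to the quotient by the kernel. For (ii), replace $x$ by a nearest point of $N_{i_0}$ and apply (i) on $N_{i_0}$. □

**Lemma 2.2** (Hoffman [14]) *Let $\ell_j$ be finitely many linear functionals on a finite-dimensional normed space. There is $c$, independent of the numbers $\gamma_j$, such that every nonempty set $P=\{u:\ell_j(u)\ge\gamma_j\ \forall j\}$ satisfies*
$$d(u,P)\le c\max_j(\gamma_j-\ell_j(u))^+,\qquad\forall u.$$

**Lemma 2.3** *Let $Q\subset U$ be nonempty, bounded, closed and convex. Let $h:Q\times Q\to\mathbb R$ be continuous and concave in its second variable, with $h(x,x)=0$ and $h(x,y)+2h(y,\frac{x+y}2)\ge0$. Then some $z\in Q$ satisfies $h(z,y)\le0$ for all $y\in Q$.*

*Proof* This is Minty's argument. On each polytope $E\subseteq Q$, Ky Fan's inequality [15] gives $z_E$ with $h(z_E,\cdot)\le0$ on $E$. Then
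$$h(y,z_E)\ge-2h\big(z_E,\tfrac{y+z_E}2\big)\ge0,\qquad y\in E.$$
So the weakly compact sets $\{z\in Q:h(y,z)\ge0\}$, $y\in Q$, have the finite intersection property. Let $z$ belong to all of them, and put $y_t=z+t(y-z)$, $0<t<1$. By concavity,
$$0=h(y_t,y_t)\ge th(y_t,y)+(1-t)h(y_t,z)\ge th(y_t,y).$$
Divide by $t$ and let $t\downarrow0$. □

## 3 Approximate Lagrangian Type Optimality Conditions

Put $\Theta:=\{(\theta,\lambda)\in C^*\times D^*:\langle\theta,e\rangle=1\}$. For $x\in X_0$ and $(\theta,\lambda)\in\Theta$, define
$$\varphi(x,\theta,\lambda):=\sup_{y\in X\cap\mathbb B(x,1)}\big[\langle\theta,f(x,y)\rangle+\langle\lambda,g(x,y)\rangle\big].$$
The equality $\varphi(x,\theta,\lambda)=0$ is the saddle point condition of [1]. We study what follows when it holds only approximately.

The first step is a bound of the type found in [12], for affine slices of the feasible set. We need its constant to be independent of the slice.

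**Lemma 3.1** *Assume (A1)–(A3). Let $M\subseteq N$ be a subspace and let $\Omega\subseteq X_0$ be bounded. There is $c$ such that, for all $x,\bar z\in\Omega$, some $z\in X_0\cap(\bar z+M)$ satisfies*
$$\|x-z\|\le c\,d(x-\bar z,M)^{1/\beta(M)}.$$

*Proof* We use induction on $\dim M$. Constants depend only on the data, $M$ and $\Omega$, and all points below stay in a fixed bounded subset of $X$. Put
$$r=d(x-\bar z,M),\qquad J=\{j>s:M\subseteq N_j\}.$$
For $j\in J$, the function $G_j$ is affine on $\bar z+M$, has linear part $\ell_j$, and is nonnegative at $\bar z$. At a point of $\bar z+M$ nearest to $x$, we have $G_j\ge-Lr$. Lemma 2.2 therefore gives $x'\in\bar z+M$ with
$$\|x-x'\|\le cr,\qquad G_j(x')\ge0\quad(j\in J).$$
If $x'\in X_0$, take $z=x'$; this suffices because $r$ is bounded. This case always occurs when $M=\{0\}$.

Otherwise, let $z'$ be a point of $X_0\cap(\bar z+M)$ nearest to $x'$. The midpoint $y$ of $x'$ and $z'$ is closer to $x'$, so $G_j(y)<0$ for some $j>s$. Necessarily $j\notin J$. By (2),
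$$\delta\,d(x'-z',N_j)^{q_j}\le2G_j(y)-G_j(z')-G_j(x')\le-G_j(x')\le cr.$$
Since $x'-z'\in M$, Lemma 2.1(i) gives $d(x-z',M\cap N_j)\le cr^{1/q_j}$. Apply the induction hypothesis to $x$, $z'$ and $M\cap N_j$, and use (4). □

**Theorem 3.1** *Assume (A1)–(A3), and let $\Omega\subseteq X_0$ be bounded. There are $\varepsilon_0,\mu>0$ with the following property. If $x\in\Omega$, $(\theta,\lambda)\in\Theta$, $0<\varepsilon\le\varepsilon_0$ and $\varphi(x,\theta,\lambda)\le\varepsilon$, then there are $z\in X_0$ and $\theta'\in C^*\setminus\{0\}$ such that*
$$\|x-z\|\le\mu\varepsilon^{1/\nu},\qquad\langle\theta',f(z,y)\rangle\le0\quad\forall y\in K(z).$$
*In particular, $z\in S$.*

The proof modifies the multipliers before solving a scalar problem. Sorting weights into layers is reminiscent of the layered least squares method of Vavasis and Ye [16].

*Proof* Let $\omega_i\in H_i^*$ be the blocks of $(\theta,\lambda)$. Put $w_i=\langle\omega_i,e_i\rangle$ for $i\ge1$, and
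$$\Lambda(y):=\sum_{i=0}^p\langle\omega_i,F_i(x,y)\rangle.$$
Then
$$\Lambda\le\varepsilon\ \text{ on }X\cap\mathbb B(x,1),\qquad0\le\Lambda(x)=\sum_{i>s}w_iG_i(x)\le\varepsilon.\tag{5}$$
All constants below depend only on the data and $\Omega$. Since $e_i\in\operatorname{int}H_i$, we may enlarge $L$ so that
$$|\langle\omega_i,F_i(x,y)-F_i(x,x)\rangle|\le Lw_i\|x-y\|,\qquad i\ge1,\quad y\in X\cap\mathbb B(x,1).\tag{6}$$

For $A\subseteq\{1,\dots,p\}$, write $N_A=\bigcap_{i\in A}N_i$. If $A$ contains a criterion, then $N_A\subseteq N$, and we can define
$$T_A:\mathbb R^A\to(N_A)^*,\qquad T_A\xi=\sum_{i\in A}\xi_i\ell_i|_{N_A}.$$
By Lemma 2.1(i), there is $c_1\ge1$ such that, for all these $A$, every $\xi$ is within $c_1\|T_A\xi\|$ of $\ker T_A$ in the maximum norm. Set
$$R=2c_1(1+pL),\qquad c_0=R^{-p-1}/m,\qquad t=\varepsilon^{1/\nu}.$$
We take $\varepsilon_0$ so small that $t\le c_0$.

*Step 1: choice of the scales.* Choose $i_0\le m$ with $w_{i_0}\ge1/m$. Put
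$$M_0=N_{i_0},\qquad\beta_0=\beta(M_0),\qquad\tau_0=c_0t^{\beta_0(q_{i_0}-1)}.$$
Suppose that $M_{j-1}$ and $\tau_{j-1}$ are defined. If some index $i_j\ge1$ satisfies $w_{i_j}\ge\tau_{j-1}$ and $M_{j-1}\not\subseteq N_{i_j}$, put
$$M_j=M_{j-1}\cap N_{i_j},\qquad\beta_j=\beta(M_j),\qquad\tau_j=\tau_{j-1}t^{\beta_j(q_{i_j}-1)}.$$
The process stops at some $j=k$. Write $I=\{i_0,\dots,i_k\}$, $M=M_k$, $\tau=\tau_k$ and $\rho=t^{\beta_k}$. We claim that
$$M\subseteq N_i\quad\text{whenever }w_i\ge\tau,\tag{7}$$
$$w_i\ge\tau\rho^{1-q_i}\quad\text{and}\quad w_i\ge R^{p+1}\tau\qquad(i\in I),\tag{8}$$
$$c_0\varepsilon\le\tau\rho.\tag{9}$$

Property (7) is the stopping rule. Put $\tau_{-1}=c_0$. Since $\beta_j\ge\beta_k$,
$$\tau\le\tau_j\le\tau_{j-1}\rho^{q_{i_j}-1}\le w_{i_j}\rho^{q_{i_j}-1},$$
which is the first part of (8). The second part holds for $i_0$ because $\tau\le c_0$. For the other indices it follows from $q_i\ge2$ and $\rho\le t\le R^{-p-1}$.

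To prove (9), note that $\tau\rho=c_0t^E$, where
$$E=\beta_k+\sum_{j=0}^k\beta_j(q_{i_j}-1).$$
If $i_j>s$, then (4) gives $\beta_j(q_{i_j}-1)\le\beta_{j-1}-\beta_j$. The $\beta_j$ are nonincreasing, so these terms, together with $\beta_k$, add up to at most $\beta_0$. The indices $i_j\le s$ with $j\ge1$ form a sequence that reduces $M_0$. Hence
$$E\le\beta_0+\beta_0\big(q_{i_0}-1+\alpha(M_0)\big)\le\nu.$$
This proves (9). In particular, $\varepsilon\le\tau$.

*Step 2: modification of the multipliers.* One of the $p+1$ intervals $[R^j\tau,R^{j+1}\tau)$, $0\le j\le p$, contains no $w_i$. Denote it by $[\sigma,R\sigma)$, and put
$$A=\{i\ge1:w_i\ge\sigma\}=\{i\ge1:w_i\ge R\sigma\}.$$
By (8), $I\subseteq A$, and then (7) gives $N_A=M$.

Let $u\in M$, $\|u\|\le1$. Then $x+u\in X$, and (A3), (5) and (6) yield
$$\varepsilon\ge\Lambda(x+u)-\Lambda(x)\ge\sum_{i\in A}w_i\ell_i(u)-pL\sigma.$$
Thus $\|T_A(w_i)_{i\in A}\|\le(1+pL)\sigma$. Consequently there are numbers $w_i'$, equal to zero outside $A$, such that
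$$\sum_{i\in A}w_i'\ell_i=0\ \text{ on }M,\qquad|w_i'-w_i|\le R\sigma/2\le w_i/2\quad(i\in A).\tag{10}$$
In particular, $w_i'\ge\tau$ for $i\in A$. For every $i\ge1$ we have $|w_i'-w_i|\le R\sigma$ and $w_i'\le2w_i$.

Define $\omega_i'=(w_i'/w_i)\omega_i$ for $i\in A$, $\omega_0'=\omega_0$, and $\omega_i'=0$ otherwise. Put
$$h(\xi,y):=\sum_{i=0}^s\langle\omega_i',F_i(\xi,y)\rangle,\qquad\Lambda'(y):=h(x,y)+\sum_{i>s}w_i'G_i(y).$$
By (A3) and (10), $\Lambda'$ is invariant under translations by $M$.

*Step 3: an auxiliary solution.* Let $Q=X_0\cap\mathbb B(x,1)$. Lemma 2.3 gives $\bar z\in Q$ with $h(\bar z,\cdot)\le0$ on $Q$. Put
$$\bar y=\tfrac12(x+\bar z),\qquad r_i=d(x-\bar z,N_i),\qquad r=d(x-\bar z,M)\le1.$$
By concavity and (1),
$$2h(x,\bar y)\ge h(x,\bar z)\ge h(x,\bar z)+2h(\bar z,\bar y)\ge\delta\sum_{1\le i\le s}w_i'r_i^{q_i}.$$
Adding the inequalities (2), multiplied by $w_i'$, we obtain
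$$2\Lambda'(\bar y)\ge\delta\sum_{i\in A}w_i'r_i^{q_i}+\sum_{i\in A,\ i>s}w_i'\big(G_i(x)+G_i(\bar z)\big).\tag{11}$$

Choose $u\in M$ with $\|x-\bar z-u\|=r$, and put $\tilde y=\bar y+u/2$. Then $\tilde y\in X$ and $\|\tilde y-x\|=r/2$. This point may violate the fixed constraints, but (5) still applies to it. Using also (6), we get
$$\Lambda'(\bar y)=\Lambda'(\tilde y)\le\Lambda(\tilde y)+\tfrac12pLR\sigma r+\sum_{i>s}(w_i'-w_i)G_i(x)\le2\varepsilon+\tfrac12pLR\sigma r.$$
By (9) and $R\sigma\le R^{p+1}\tau$, the right-hand side of (11) is therefore at most $c_2\tau(\rho+r)$.

Let $\kappa=\max_{i\in I}r_i/\rho$. Lemma 2.1(ii) gives $r\le c_3\kappa\rho$. If $\kappa>1$, an index $i\in I$ attaining the maximum has $N_i\ne U$, so $q_i\ge2$. By (8) and (10),
$$\tfrac12\delta\tau\rho\kappa^2\le\delta w_i'r_i^{q_i}\le c_2\tau\rho(1+c_3\kappa).$$
Hence $\kappa$ is bounded by a constant. Since $w_i'\ge\tau$ on $A$, we conclude that
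$$r\le c_4\rho,\qquad0\le G_i(x)+G_i(\bar z)\le c_4\rho\quad(i\in A,\ i>s).\tag{12}$$

*Step 4: a solution near $x$.* Let
$$M'=\{v\in M:\ell_i(v)=0\text{ for all }i\in A,\ i>s\}.$$
Only finitely many subspaces $M'$ can occur. For $i\in A$, $i>s$,
$$|\ell_i(u)|=|G_i(\bar z+u)-G_i(\bar z)|\le Lr+G_i(x)+G_i(\bar z).$$
Thus (12) and Lemma 2.1(i) give $d(x-\bar z,M')\le c_5\rho$. Since $\beta(M')\le\beta_k$, Lemma 3.1 provides $z\in X_0\cap(\bar z+M')$ with
$$\|x-z\|\le\mu\rho^{1/\beta_k}=\mu t.$$

By (10) and the definition of $M'$, we have $\sum_{i\in A,\ i\le s}w_i'\ell_i(z-\bar z)=0$. Hence (A3) gives
$$h(z,y)=h(\bar z,y)\le0,\qquad y\in Q.$$
Decrease $\varepsilon_0$ so that $\mu t<1$. Then $z$ is a local maximizer on $X_0$ of the concave function $h(z,\cdot)$, which vanishes at $z$. So $h(z,\cdot)\le0$ on $X_0$.

Finally, let $\theta'=(\omega_1',\dots,\omega_m')$. It is nonzero because $i_0\in A$. For $y\in K(z)$, the constraint terms in $h(z,y)$ are nonnegative, so $\langle\theta',f(z,y)\rangle\le0$. This excludes $f(z,y)\in\operatorname{int}C$. □

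## 4 Gap Functions and Error Bounds

A function $\psi:X_0\to[0,+\infty]$ is a *gap function* if its zero set is $S$. We consider
$$\psi(x):=\inf_{(\theta,\lambda)\in\Theta}\varphi(x,\theta,\lambda),\qquad x\in X_0.$$
This is the value of a convex problem in the multipliers, and it does not involve any solution.

**Theorem 4.1** *Under the standing assumptions of Section 2, the following assertions hold.*

*(i) If (A1) holds, then $\psi$ is a gap function for the weak VQEP.*

*(ii) Assume (A1)–(A3) and $S\ne\emptyset$; the latter is automatic if $X_0$ is bounded. Then, for every bounded $\Omega\subseteq X_0$, there is $\mu>0$ such that*
$$d(x,S)\le\mu\,\psi(x)^{1/\nu},\qquad\forall x\in\Omega,\tag{13}$$
*where $\nu$ is given by (3).*

*Proof* (i) The set $X\cap\mathbb B(x,1)$ is weakly compact and convex. The expression defining $\varphi$ is concave and weakly upper semicontinuous in $y$, and affine on the convex set $\Theta$. By the minimax theorem [17], the infimum and the supremum can be exchanged. The bipolar theorem then gives
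$$\psi(x)=\sup\{t\in\mathbb R:\ f(x,y)\ge_Cte\text{ for some }y\in K(x)\cap\mathbb B(x,1)\}.$$
Taking $y=x$ shows that $\psi(x)\ge0$. Moreover, $\psi(x)>0$ if and only if $f(x,y)\in\operatorname{int}C$ for some $y\in K(x)\cap\mathbb B(x,1)$. By concavity, the restriction to the ball is immaterial.

(ii) If $X_0$ is bounded, Lemma 2.3 applied to $\langle\theta,f\rangle$ on $X_0$, with $\theta\in C^*\setminus\{0\}$, gives a solution.

If $\psi(x)<\varepsilon_0$, apply Theorem 3.1 for each $\varepsilon\in(\psi(x),\varepsilon_0]$ and let $\varepsilon\downarrow\psi(x)$. At the remaining points of $\Omega$, (13) holds after enlarging $\mu$, since $d(\cdot,S)$ is bounded on $\Omega$. □

**Remark 4.1** For strongly monotone criteria, $N_i=\{0\}$ and $q_i=2$ for $i\le m$. Then $\nu=2$, and we recover the exponent of [1] without uniqueness.

If $\delta$ in (1) is global in this case, the usual argument also gives a global bound. Let $\tilde\psi$ be defined like $\psi$, with the supremum taken over all of $X$. Form $h$ from the unmodified multipliers, and apply Lemma 2.3 on $X_0\cap\mathbb B(x,r)$. The resulting point satisfies
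$$\delta\|x-\bar z\|^2\le h(x,\bar z)\le\sup_X\Lambda.$$
When the supremum is finite and $r$ is large, $\bar z$ is interior to the ball and hence belongs to $S$. Thus $\delta\,d(x,S)^2\le\tilde\psi(x)$ on $X_0$.

**Remark 4.2** Suppose that $e'\in\operatorname{int}D$. Let $\phi$ be the gap function of [1] for the base $\langle\theta,e\rangle+\langle\lambda,e'\rangle=1$; its supremum is taken over $X$. Assume the following uniform Slater condition: there is $\gamma>0$ such that each $x\in\Omega$ admits $y\in X\cap\mathbb B(x,1)$ with $g(x,y)\ge_D\gamma e'$.

If $\phi(x)\le\gamma/2$, testing optimal multipliers at $y$ gives
$$\gamma/2\ge-L\langle\theta,e\rangle+\gamma(1-\langle\theta,e\rangle).$$
Hence $\psi(x)\le2\gamma^{-1}(L+\gamma)\phi(x)$. So, under this condition, (13) holds for $\phi$ as well.

We next specialize to composite data. Call $u:\mathbb R^n\to\mathbb R$ *composite* if $u(x)=h(Ax)+\langle c,x\rangle$, where $A$ is a matrix and $h$ is finite and strongly convex on bounded sets. Every convex quadratic function is composite.

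**Corollary 4.1** *Let $X=\mathbb R^n$, let $C$ and $D$ be nonnegative orthants, and let $F_0$ be absent. Suppose that each criterion and each moving constraint has one of the forms*
$$u(x)-u(y),\qquad\langle A^\top T(Ax)+c,\ x-y\rangle,$$
*where $u$ is composite, and $T$ is continuous and strongly monotone on bounded sets. Suppose also that $-G_i$ is composite for $i>s$, and that $S\neq\emptyset$. Let $a$ be the number of criteria and moving constraints with $A\ne0$, and let $b$ be the number of fixed constraints with $A\ne0$. Then (13) holds with*
$$\nu\le(a+1)\,2^b.$$

*Proof* Take $N_i$ to be the kernel of the matrix of the $i$-th block, with $q_i=2$ when the matrix is nonzero. Then (A1)–(A3) hold. Indices in a reducing sequence are distinct and have $N_i\ne U$. Moreover, $i$ cannot occur in a sequence reducing $N_i$. Hence $q_i+\alpha(N_i)\le a+1$ and $\beta(N_i)\le2^b$. □

This exponent depends neither on $n$ nor on the number of affine constraints. We now show that the exponents are sharp.

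**Theorem 4.2** *In each of the following cases, there is a finite-dimensional problem with $X=U$ and scalar blocks, without $F_0$, that satisfies (A1)–(A3) and $0\in S$. For this problem, (13) fails in every neighborhood of $0$ if $1/\nu$ is replaced by a larger exponent.*

*(i) There are no fixed constraints. The numbers $m\le s$, the subspaces $N_i\subseteq\mathbb R^n$ and their orders are arbitrarily prescribed, with $N_i\ne\mathbb R^n$ for $i\le m$.*

*(ii) The numbers $m\le s$, $b\ge0$, and the orders $q_1,\dots,q_s,q_1',\dots,q_b'\ge2$ are arbitrarily prescribed. The fixed constraints are affine, except for $b$ of them, which have orders $q_j'$. Moreover,*
$$\nu=\Big(1+\sum_{i=1}^s(q_i-1)\Big)\prod_{j=1}^bq_j'.$$

*Proof* In both cases we take $F_i(x,y)=u_i(x)-u_i(y)$ for $i\le s$. Conditions (1) and (2) will follow from the Euclidean inequality
$$\|\xi\|^q+\|\eta\|^q-2\big\|\tfrac{\xi+\eta}2\big\|^q\ge2\big\|\tfrac{\xi-\eta}2\big\|^q,\qquad q\ge2.$$
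Conditions (A1) and (A3) will be immediate.

(i) Choose indices $i_1,\dots,i_k$, with $i_1\le m$, that reduce $\mathbb R^n$ and satisfy $\nu=1+\sum_j(q_{i_j}-1)$. Let $P_i$ be the orthogonal projection onto $N_i^\perp$, and put $\chi_i(x)=\|P_ix\|^{q_i}/q_i$.

Choose $v_j\in(N_{i_1}\cap\dots\cap N_{i_{j-1}})\setminus N_{i_j}$, an empty intersection being $\mathbb R^n$. Then choose $v$ outside the hyperplanes $\langle P_{i_j}v,v_j\rangle=0$. Put $\zeta_0=0$ and $\zeta_j=\nabla\chi_{i_j}(v)$. Changing the signs of the $v_j$, we may assume that $\langle\zeta_j,v_j\rangle>0$. Define
$$u_{i_j}=\chi_{i_j}-\langle\zeta_{j-1},\cdot\rangle,\qquad u_i=\chi_i+\langle\zeta_k,\cdot\rangle\quad\text{for the other indices }i.$$
The origin minimizes $u_{i_1}$, so $0\in S$.

For small $t>0$, take $w_{i_1}=1$ and $w_{i_{j+1}}=w_{i_j}t^{q_{i_j}-1}$, and let the other weights be zero. By homogeneity,
$$\sum_iw_iu_i=\sum_{j<k}w_{i_j}\big[\chi_{i_j}-\langle\nabla\chi_{i_j}(tv),\cdot\rangle\big]+w_{i_k}\chi_{i_k}.$$
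Each bracket is minimized at $tv$, and the last term is nonnegative. The weights of the criteria add up to at least one. Hence
$$\psi(tv)\le w_{i_k}\chi_{i_k}(tv)=t^\nu\chi_{i_k}(v).$$

By continuity and homogeneity, there is $\eta>0$ such that, for small $t$ and $\|y-tv\|\le\eta t$:

- $\langle\nabla u_{i_j}(y),v_j\rangle>0$ for every $j$;
- $\langle\nabla u_{i_l}(y),v_j\rangle=0$ for $l<j$;
- $\langle\nabla u_i(y),v_k\rangle>0$ for $i\notin\{i_1,\dots,i_k\}$.

Testing against $v_k,v_{k-1},\dots,v_1$ shows that no nontrivial nonnegative combination of the $\nabla u_i(y)$ vanishes. By Gordan's theorem, some direction strictly decreases all the $u_i$, so $y\notin S$. Therefore $d(tv,S)\ge\eta t$, which proves (i).

(ii) Use the variables $(x_1,\dots,x_s,\xi_0,\dots,\xi_b)$. Put $x_0:=0$ and
$$u_i=|x_i|^{q_i}/q_i-x_{i-1},\qquad1\le i\le s.$$
The fixed constraints are
$$\xi_0\ge0,\qquad x_i-\xi_0\ge0\quad(1\le i\le s),\qquad\xi_{j-1}-|\xi_j|^{q_j'}\ge0\quad(1\le j\le b).$$
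The subspaces of the nonlinear blocks are distinct coordinate hyperplanes, so (3) has the stated value. Again $0\in S$.

Suppose that a point of $X_0$ has $\xi_b\ne0$. Then all its coordinates $x_i$ are positive, and the gradients of the $u_i$ are linearly independent. A small change of $x$ strictly decreases all the $u_i$ and keeps $x$ positive. Setting all the $\xi_j$ equal to zero then gives a feasible improving point. Thus $S\subseteq\{\xi_b=0\}$.

Now take $x_i=\xi_0=t$ and $\xi_j=\xi_{j-1}^{1/q_j'}$. This point belongs to $X_0$, and its distance from $S$ is at least $t^{1/(q_1'\cdots q_b')}$. Use $w_1=1$, $w_{i+1}=w_it^{q_i-1}$, and zero multipliers for the fixed constraints. The computation in (i) gives
$$\psi\le t^{\,1+\sum_i(q_i-1)}.$$
Letting $t\downarrow0$ completes the proof. □

With $s=m$ and all orders equal to two, the problem in (ii) is a convex quadratic multiobjective program. So the exponent $1/((m+1)2^b)$ is optimal already for that class.

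The last example explains three of our restrictions.

**Example 4.1** Let $G(x)=xe^{-1/x^2}$, with $G(0)=0$. This function is smooth, strictly increasing and flat at zero. In each problem below $S=\{0\}$, and no Hölder error bound holds near zero.

(a) *A moving constraint that does not vanish on the diagonal.* Let $X=\mathbb R$, $C=D=\mathbb R_+$, and
$$f(x,y)=(x+1)(x-y),\qquad g(x,y)=y-x+G(x).$$
Then $X_0=[0,\infty)$. For $x>0$, the point $y=x-G(x)$ is feasible and improving. The multipliers $(1,x+1)$ give $\psi(x)\le(x+1)G(x)$. Nevertheless, $f(x,y)+f(y,x)=(x-y)^2$, the Slater condition holds, and $g(x,y)+g(y,x)\ge0$ on $X_0$.

(b) *A variable ordering cone.* Let $X=[0,1]$, $g\equiv1$, $D=\mathbb R_+$, $e=(1,0)$, and
$$f(x,y)=(x(x-y),\ y-x),\qquad C(x)=\{u\in\mathbb R^2:u_1+\sigma u_2\ge0\ \ \forall\sigma\in[-1,x-G(x)]\}.$$
Define $S$ and $\psi$ using $C(x)$. We have $f(x,y)+f(y,x)=(x-y)^2e$. For $x>0$, $f(x,0)\in\operatorname{int}C(x)$. The multiplier $\theta=(1,x-G(x))$ gives $\psi(x)\le xG(x)$.

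(c) *A criterion that is not affine along its subspace.* Let $X=N_1=\mathbb R$, with no constraints, and let $f(x,y)=G(x)(x-y)$. Then (A1) and (A2) hold, but $\psi(x)=|G(x)|$.

Problems (a) and (b) satisfy the hypotheses of [1, Theorem 4.1]. They do not contradict that theorem, whose residual uses the multipliers at the solution. They show that its residual cannot be replaced by $\phi$ or $\psi$ in general.

## 5 Conclusions

We have obtained Hölder error bounds on bounded sets for weak VQEP with constant cones and semicoercive concave data satisfying (A1)–(A3). The constraints may be fixed, or may move and vanish on the diagonal. Neither uniqueness nor a constraint qualification is required, and the cone $H_0$ may have empty quasi-interior. The exponent is optimal for each prescribed arrangement of proper criterion subspaces when there are no fixed constraints. It is also optimal in the worst case for any prescribed numbers and orders of nonlinear blocks.

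This answers the question of [1] on weakening strong monotonicity for the class considered here. Ordering cones with empty interior remain untreated. It would also be interesting to find the exact exponent for each individual arrangement of subspaces when nonlinear fixed constraints are present.
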